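# The Particle Complexity of Constrained Distribution Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many particles are needed to minimize a Kullback–Leibler divergence under $m$ moment constraints, where a particle is one sample from the minimizer of the Lagrangian at a chosen multiplier. Existing guarantees are polynomial in $1/\varepsilon$ for accuracy $\varepsilon$. For equality constraints, linear or nonlinear in the state, we show that this dependence can be removed. One sample of the optimum costs $m$ particles up to logarithmic factors, and $k$ independent samples cost $(1+o(1))k$ particles as $k\to\infty$. Both bounds are optimal. For inequality constraints, the optimal cost is $\tilde\Theta(km/\varepsilon)$ in expectation and $\tilde\Theta(km/\varepsilon^2)$ with a fixed budget. Polylogarithmic dependence on $1/\varepsilon$ is possible if and only if the constraint set is an affine subspace.

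## I. INTRODUCTION

The variational view of acceleration [2] was carried to probability distributions in [3]. Chang and Mesbahi [1] added moment constraints and obtained primal–dual distribution flows with rate $\mathcal O(e^{-b_t})$. Their theorem covers equality constraints on means, under displacement convexity and a condition on transport maps. It leaves inequality sets and nonsmooth problems open. The multiplier in these flows is driven by an exact expectation, which an implementation must replace by an average over particles. Since the rate in $t$ can be changed by rescaling time, the algorithmic question is how many particles a given accuracy requires.

For the *Kullback–Leibler* (KL) objective, the primal half of the problem is now well understood. Kinetic dynamics accelerate it [4], [5], and smooth strongly log-concave laws can be sampled at a cost polylogarithmic in $1/\varepsilon$ [6], [7]. No such guarantee appears to be known once a moment constraint is imposed. Primal–dual Langevin methods [8] have polynomial rates. Maximum-entropy multipliers can be computed to high accuracy from exact partition functions, but the cost is polynomial in $1/\varepsilon$ with approximate ones [9]. Conditioning on an empirical moment [10] and mean-field particle approximations [11] leave a bias that decays polynomially in the number of particles. The obstacle looks statistical: even for a Gaussian, learning the multiplier to accuracy $\varepsilon$ takes order $m/\varepsilon^2$ samples.

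In this paper, we show that the optimum can be sampled far more accurately than its multiplier can be learned, and we identify when this is so. The contributions are:

1. a sampler for nonlinear equality constraints whose cost is nearly linear in $m$ and polylogarithmic in $1/\varepsilon$;
2. a corrected primal–dual recursion whose iterates are independent samples of the optimum, at an asymptotic cost of one particle each;
3. lower bounds for both results, and matching upper and lower bounds for inequality constraints.

Displacement convexity, smoothness and transport maps are not needed. Table I summarizes the results.

**TABLE I.** Particles needed for $k$ samples with joint total variation error $\varepsilon$, omitting the cost of an initial search.

| Method | Constraints | Upper bound | Lower bound |
|---|---|---|---|
| [1] | equalities on means | needs exact expectations | |
| [8], [9] | moments | polynomial in $1/\varepsilon$ | |
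| Learning the multiplier | convex set | $\tilde{\mathcal O}(km/\varepsilon^2)$ | |
| This work, $k=1$, fixed budget | equalities | $\tilde{\mathcal O}(m)$ | $\tilde\Omega(m)$ |
| This work, expected cost | equalities | $(1+o(1))k+\tilde{\mathcal O}(m^4)$ | $(1-\varepsilon)k$ |
| This work, expected cost | inequalities | $\tilde{\mathcal O}(km/\varepsilon)$ | $\tilde\Omega(km/\varepsilon)$ |
| This work, fixed budget | inequalities | $\tilde{\mathcal O}(km/\varepsilon^2)$ | $\tilde\Omega(km/\varepsilon^2)$ |

Several ingredients are borrowed. The link between analyticity and fast simulation was found for coins by Nacu and Peres [12]. Rejection sampling from unbiased estimates of a log-density appears in [13]–[15]. Multilevel estimators [16] remove the bias of an optimizer, although their cost has polynomial tails. Branching representations of nonlinear equations go back at least to [17], the gain $1/t$ to [18], and the moment-matching priors to [19], [20]. The new steps are a bounded branching estimator of the multiplier and a likelihood identity that lets the primal–dual recursion be corrected as a whole.

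## II. PROBLEM FORMULATION

Let $\pi$ be a probability measure on a space $\mathcal X$. Let $\varphi:\mathcal X\to\mathbb R^m$ be a known measurable map and $\mathcal C\subseteq\mathbb R^m$ a known nonempty closed convex set. Consider

$$\min_\rho\ D_{KL}(\rho|\pi)\quad\text{s.t.}\quad \mathbb E_\rho\varphi\in\mathcal C.\tag{1}$$

The $N$-block problem of [1] with KL objectives is the case $\pi=\bigotimes_i\pi_i$, $\varphi=\sum_i\varphi_i(x_i)-C$ and $\mathcal C=\{0\}$. Its optimum is automatically a product.

The Lagrangian $D_{KL}(\rho|\pi)+\langle\lambda,\mathbb E_\rho\varphi\rangle$ is minimized by

$$\pi_\lambda=e^{-\langle\lambda,\varphi\rangle-\Psi(\lambda)}\pi,\qquad \Psi(\lambda)=\log\mathbb E_\pi e^{-\langle\lambda,\varphi\rangle}.$$

Write $\mathbb E_\lambda$ for expectation under $\pi_\lambda$, $\Sigma_\lambda$ for the covariance of $\varphi$, and $\|u\|_\lambda^2=u^\top\Sigma_\lambda u$. The dual problem is to minimize $D=\Psi+h$, where $h(\lambda)=\sup_{z\in\mathcal C}\langle\lambda,z\rangle$. Note that $D(0)=0$.

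**Definition 2.1 (Particle oracle).** A call at $\lambda$ returns an independent sample of $\pi_\lambda$, or an error if $\Psi(\lambda)=\infty$. A *$(k,\varepsilon)$-sampler* accesses $\pi$ only through such calls. It returns $k$ points whose joint law is within total variation (TV) distance $\varepsilon$ of $(\rho^*)^{\otimes k}$, where $\rho^*$ solves (1). Its *cost* is the number of calls.

**Assumption 2.2.** The function $D$ has a minimizer $\lambda^*$, and $-D(\lambda^*)\le\Delta$. For every $\lambda$ in $\mathcal S=\{D\le1\}$, the matrix $\Sigma_\lambda$ is finite and positive definite, and

$$\mathbb E_\lambda\exp\big(|\langle u,\varphi-\mathbb E_\lambda\varphi\rangle|/\kappa\big)\le2\quad\text{whenever }\|u\|_\lambda\le1.\tag{2}$$

The numbers $\kappa$ and $\Delta$ are known.

This assumption is invariant under linear changes of the constraints, and §V verifies it in examples. Optimality gives $\mathbb E_{\lambda^*}\varphi\in\partial h(\lambda^*)\subseteq\mathcal C$. Every feasible $\rho$ satisfies $D_{KL}(\rho|\pi)\ge D_{KL}(\rho|\pi_{\lambda^*})-D(\lambda^*)$, with equality at $\pi_{\lambda^*}$. Hence $\rho^*=\pi_{\lambda^*}$, and $\Delta$ bounds the optimal value.

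*Conventions.* From now on, $c,C,K$ denote positive constants that depend only on $\kappa$ and may change between lines. Let $\varepsilon\le1/2$ and

$$L=C_0\log\big(2mk(1+\Delta)/\varepsilon\big),$$

where $C_0=C_0(\kappa)$ is chosen last. Tildes hide powers of $L$.

A quantity is *negligible* if it is at most $e^{-cL}$ times a fixed polynomial in $m,k,\Delta,1/\varepsilon,L$. For large $C_0$, the sum of all negligible errors below is at most $\varepsilon/2$. All accuracy parameters that we use are at least inverse polynomial in the same variables.

A random vector $Z$ is *light* if $\mathbb E e^{|\langle u,Z\rangle|/K}\le2$ for all unit $u$. We use the standard fact that $\sum_ja_jZ_j$ is light if the $Z_j$ are independent, centered and light, and $\sum_j a_j^2\le1$. Finally, $M_\eta=\lceil CmL^3/\eta^2\rceil$ denotes a batch size.

## III. EQUALITY CONSTRAINTS

### A. An approximate multiplier

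The first step is a stochastic trust-region method on the dual. It applies to every $\mathcal C$.

**Lemma 3.1.** Let $\xi\le c$. At cost $\mathcal O(mL^3\Delta+mL^4/\xi^2)$ one can compute $\bar\lambda$ and $H\succ0$ with the following properties, outside a negligible event. In the coordinates $\varphi\to H^{-1/2}\varphi$, $\lambda\to H^{1/2}\lambda$, we have $\|\bar\lambda-\lambda^*\|\le\xi$. Moreover, whenever $r=\|\lambda-\lambda^*\|\le c$,

$$\|\mathbb E_\lambda\varphi-\mathbb E_{\lambda^*}\varphi\|\le Cr,\qquad\|\Sigma_\lambda-I\|\le\xi+Cr,\tag{3}$$

and $\varphi-\mathbb E_{\lambda^*}\varphi$ is light under $\pi_\lambda$.

*Proof:* See Appendix B. ∎

We condition on the success of this step and use these coordinates. In the rest of this section $\mathcal C=\{0\}$, so $\mathbb E_{\lambda^*}\varphi=0$.

### B. A random multiplier with the correct mean

Suppose that independent copies $Y_i$ of a variable $Y\in[-b,b]$ are available. Draw $J\sim\mathrm{Poisson}(2b)$ and accept with probability $\prod_{i\le J}(b-Y_i)/(2b)$. The Poisson generating function gives

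$$\Pr(\text{accept})=e^{-b-\mathbb EY}.\tag{4}$$

With this coin [13]–[15], a multiplier needs to be correct only on average.

**Lemma 3.2.** Let $Z=Z(x)$ be a known map that is light under $P$. Let $\Theta$ be a random vector with $\|\Theta\|\le CL^{-2}$ and $\|\mathbb E\Theta-\theta\|$ negligible. One can sample the law proportional to $e^{-\langle\theta,Z\rangle}P$, with negligible TV error, from at most $CL$ samples of $P$ and copies of $\Theta$. The expected number of each is $\mathcal O(1)$.

*Proof:* See Appendix C. ∎

The missing correction $\theta^*=\lambda^*-\bar\lambda$ is a fixed point of the dual ascent map

$$\Gamma(\theta)=\theta+\mathbb E_{\bar\lambda}\big[\varphi\,e^{-\langle\theta,\varphi\rangle}\big].\tag{5}$$

Inserting one noisy estimate into $\Gamma$ creates a bias. We avoid it by expanding the exponential and using an independent estimate in each factor.

**Definition 3.3 (Branching multiplier).** A copy of $\Theta$ at radius $\delta$ is generated recursively.

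1. Draw $J$ with $\Pr(J=0)=2/3$ and $\Pr(J=j)=4^{-j}$ for $j\ge1$. Generate independent copies $\Theta_1,\dots,\Theta_J$.
2. Draw $M=M_{\delta/4}$ fresh particles from $\pi_{\bar\lambda}$, with features $\varphi^1,\dots,\varphi^M$. Let $\hat\varphi$ be their mean and $\hat Q=\frac1M\sum_l\varphi^l(\varphi^l)^\top$.
3. Return the projection of $\hat\varphi+4^JV_J$ onto the centered ball of radius $\delta$, where $V_0=0$, $V_1=(I-\hat Q)\Theta_1$, and

$$V_j=\frac{(-1)^j}{j!\,M}\sum_{l=1}^M\varphi^l\prod_{i=1}^j\langle\Theta_i,\varphi^l\rangle,\qquad j\ge2.$$

**Lemma 3.4.** Let $\delta\le L^{-2}$ and $\xi\le c\delta$. Then $\|\mathbb E\Theta-\theta^*\|$ is negligible. A copy has expected cost $\mathcal O(mL^3/\delta^2)$, and cost $\mathcal O(mL^4/\delta^2)$ outside a negligible event.

*Proof:* See Appendix D. ∎

**Theorem 3.5 (High accuracy).** Under Assumption 2.2 with $\mathcal C=\{0\}$, there is a $(k,\varepsilon)$-sampler whose cost is $\tilde{\mathcal O}(km+m\Delta)$ on every run.

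*Proof:* Take $\delta=L^{-2}$ and $\xi=c\delta$. Apply Lemma 3.2 independently $k$ times, with $P=\pi_{\bar\lambda}$, $Z=\varphi$ and the branching multiplier. The target law of that lemma is $\pi_{\bar\lambda+\theta^*}=\rho^*$. If an application exceeds the budgets in Lemmas 3.2 and 3.4, let it return a fresh particle from $\pi_{\bar\lambda}$. All resulting errors are negligible. ∎

The sampler also controls the dual gap and the residual used in [1]. Given the success of Lemma 3.1, each output is one of at most $CL$ draws from $\pi_{\bar\lambda}$. Its density $w$ relative to $\rho^*$ therefore satisfies $\mathbb E_{\rho^*}w^3\le CL^3$. By Cauchy–Schwarz, $\mathbb E_{\rho^*}(w-1)^2$ is negligible. So are $D_{KL}(\rho|\rho^*)$ and $\|\mathbb E_\rho\varphi\|$ for $\rho=w\rho^*$.

### C. A primal–dual recursion with independent iterates

Theorem 3.5 spends about $m$ particles per output. To remove this factor, we feed the outputs themselves back into the multiplier. Fix an integer $s\ge1$, let $T=s+k$, and consider

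$$X_t\sim\pi_{\lambda_{t-1}},\qquad\lambda_t=\lambda_{t-1}+\frac1t\,\varphi(X_t),\qquad s<t\le T.\tag{6}$$

Write $d_t=\lambda_t-\lambda^*$ and $R(d)=\Psi(\lambda^*+d)-\Psi(\lambda^*)-\frac12\|d\|^2$. The multiplier energy $\frac t2\|d_t\|^2$ would normally serve as a Lyapunov function. Here it gives the likelihood of the whole trajectory.

**Lemma 3.6.** Let $\mathbb P$ be the law of (6) started from $\lambda_s\sim\mathcal N(\lambda^*,I/s)$. Under $\mathbb Q$, let $X_{s+1},\dots,X_T\sim\rho^*$ and $\lambda_T\sim\mathcal N(\lambda^*,I/T)$ be independent, and define the earlier multipliers by running the update backward. On trajectories along which $\Psi$ is finite, $d\mathbb P/d\mathbb Q=e^{W_1-W_2}$, where

$$W_1=\sum_{t=s+1}^T\frac{\|\varphi(X_t)\|^2}{2t}-\frac m2\log\frac Ts,\qquad W_2=\sum_{t=s}^{T-1}R(d_t).\tag{7}$$

*Proof:* Expanding $\|d_t\|^2$ gives

$$\log\frac{d\pi_{\lambda_{t-1}}}{d\rho^*}(X_t)=\frac{t-1}2\|d_{t-1}\|^2-\frac t2\|d_t\|^2+\frac{\|\varphi(X_t)\|^2}{2t}-R(d_{t-1}).$$

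Sum over $t$. The first two terms telescope and turn the Gaussian weight $e^{-s\|d_s\|^2/2}$ into $e^{-T\|d_T\|^2/2}$. For fixed particles, $d_s\mapsto d_T$ is a translation and preserves Lebesgue measure. The Gaussian normalizing constants contribute $(s/T)^{m/2}$. ∎

For large $s$, both $W_1$ and $W_2$ are small, so a single rejection step can correct the whole run and almost never rejects. The initial law and $W_2$ involve the unknown $\lambda^*$, but the branching multiplier handles both.

**Theorem 3.7 (One particle per sample).** Under Assumption 2.2 with $\mathcal C=\{0\}$, there is a $(k,\varepsilon)$-sampler with expected cost

$$k+\mathcal O(k/L)+\tilde{\mathcal O}(m^4+m\Delta).$$

Its cost is $\tilde{\mathcal O}(k+m^4+m\Delta)$ on every run.

*Proof:* See Appendix E. ∎

For fixed $m$ and $\Delta$, the expected cost is $(1+o(1))k$ as $k\to\infty$. This remains true when $\varepsilon$ is any fixed inverse power of $k$.

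**Theorem 3.8 (Optimality).** Let $\mathcal C=\{0\}$ and $\varepsilon\le0.1$. A $(k,\varepsilon)$-sampler for all instances with $\kappa=2$ and $\Delta=3$ has worst-case expected cost at least $(1-\varepsilon)k$. For large $m$, this cost is also at least $m/(10\log^2m)$.

*Proof:* See Appendix F. ∎

## IV. GENERAL CONVEX CONSTRAINT SETS

With inequalities, $\lambda^*$ has a kink as a function of $\pi$ wherever a constraint becomes active, so the power series behind Definition 3.3 is unavailable. The next theorem shows that no other construction can replace it.

**Theorem 4.1 (Inequality constraints).**

(a) Under Assumption 2.2, for every $\mathcal C$ there is a $(k,\varepsilon)$-sampler with expected cost $\tilde{\mathcal O}(km/\varepsilon+m\Delta)$. Its cost is $\tilde{\mathcal O}(km/\varepsilon^2+m\Delta)$ on every run.

(b) Let $\mathcal C=\mathbb R^m_+$ and $\varphi(x)=x$, and let $\varepsilon$ be below a universal constant. Consider a $(k,\varepsilon)$-sampler for all $\pi=\mathcal N(a,I)$ with optimal value at most $C\log^2(2m)$. Its worst-case expected cost and its worst-case budget are respectively at least

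$$\frac{c\,km}{\varepsilon\log^2(2m/\varepsilon)}\qquad\text{and}\qquad\frac{c\,km}{\varepsilon^2\log^2(2m/\varepsilon)}.$$

*Proof:* See Appendix G. ∎

Thus, with a fixed budget, learning the multiplier is optimal for inequalities up to logarithmic factors.

**Corollary 4.2 (Dichotomy).** Fix $m$, $\mathcal C$, $\kappa\ge2$ and $\Delta\ge1$. The optimal worst-case expected cost of one sample is polylogarithmic in $1/\varepsilon$ if $\mathcal C$ is an affine subspace. Otherwise it is $\tilde\Theta(1/\varepsilon)$ as $\varepsilon\to0$.

*Proof:* If $\mathcal C=z_0+V$ for a linear subspace $V$, apply Theorem 3.5 to the projection of $\varphi-z_0$ onto $V^\perp$.

Otherwise, choose a point in the relative interior of $\mathcal C$ and a nearest point $z_0$ of the relative boundary. Let $v$ be the unit vector from $z_0$ toward the chosen point. Within the affine hull of $\mathcal C$, a hyperplane supporting $\mathcal C$ at $z_0$ also supports the inscribed ball, so $-v$ is an outer normal. For small $|a|$, the optimum for $\varphi(x)=x$ and $\pi=\mathcal N(z_0+av,I)$ is therefore $\mathcal N(z_0+a_+v,I)$, where $a_+=\max(a,0)$. The proof of Theorem 4.1(b) with $m=1$ applies, because it uses only values of $a$ that tend to zero with $\varepsilon$. Part (a) gives the upper bound. ∎

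## V. SPECIALIZATIONS AND EXAMPLES

### A. Log-concave targets with mean constraints [1]

Let $\pi_i\propto e^{-f_i}$ be log-concave on $\mathbb R^n$, and prescribe the value of $\sum_iA_i\mathbb EX_i$, where $\mathcal A=[A_1\cdots A_N]$ has full row rank. Every $\pi_\lambda$ is log-concave, so Borell's lemma [22] gives (2) with a universal $\kappa$. This includes nonsmooth $f_i$ and convex state constraints. In the smooth case the oracle can be eliminated as follows.

**Corollary 5.1.** Suppose that $0\prec\alpha I\preceq\nabla^2f_i\preceq\beta I$ and that the minimizers of the $f_i$ are given. Then $\rho^*$ can be sampled within TV distance $\varepsilon$ using

$$\tilde{\mathcal O}\big(m(1+\Delta)\,N\,(\beta/\alpha)\sqrt n\big)$$

evaluations of the $f_i$ and their gradients. Here the tilde also hides logarithms of $N$, $n$ and $\beta/\alpha$.

*Proof:* The Cramér–Rao inequality gives $\Sigma_\lambda\succeq\mathcal A\mathcal A^\top/\beta$. Hence $\lambda^*$ exists and $\|\mathcal A^\top\lambda\|^2\le8\beta(1+\Delta)$ on $\mathcal S$. Outside a negligible event, the sampler of Theorem 3.5 calls the oracle only in $\mathcal S$.

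For each block, gradient descent locates the mode of the tilted law in $\tilde{\mathcal O}(\beta/\alpha)$ steps. The sampler of [6] then attains TV error $\eta$ with $(\beta/\alpha)\sqrt n\,\mathrm{polylog}(n\beta/(\alpha\eta))$ evaluations. Run Theorem 3.5 with accuracy $\varepsilon/2$ and budget $B$, and take $\eta=\varepsilon/(4NB)$. ∎

### B. The bimodal example of [1]

The bimodal experiment in [1] lies outside the theory of that paper. Its first target is a mixture of two Gaussians with equal variances and means three units apart. Tilting preserves the variances and this gap. Under every $\pi_\lambda$, the constraint function is therefore a Gaussian of fixed variance plus an independent variable with range of length three. So (2) holds for all $\lambda$, the function $D$ is strongly convex, and Theorems 3.5 and 3.7 apply.

### C. Nonlinear and chance constraints

Let $\varphi$ be bounded, for example a vector of indicators. Suppose that $\mathcal C$ meets the interior of the convex hull of the support of the law of $\varphi$. Then $D$ is coercive and $\mathcal S$ is compact. Since $\Sigma_\lambda$ is continuous and positive definite, Assumption 2.2 holds with some finite $\kappa$, whatever the shape of $\pi$.

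## VI. CONCLUSIONS

For KL objectives, equality constraints are asymptotically free: each independent sample of the constrained optimum costs one unconstrained sample, at any polynomially small joint error. Every convex constraint set other than an affine subspace forces a worst-case cost polynomial in $1/\varepsilon$. The extension to inequality sets proposed in [1] thus changes the complexity of the problem.

Our lower bounds concern the particle oracle and do not exclude faster methods that use more information about $\pi$. We have not optimized the logarithmic factors, the dependence on $\kappa$ and $\Delta$, or the additive term $m^4$.

## APPENDIX

### A. Two elementary facts

*Stability.* Let $\lambda\in\mathcal S$ and $r=\|\lambda'-\lambda\|_\lambda\le c$. Then $d\pi_{\lambda'}/d\pi_\lambda=e^{-Y}/\mathbb E_\lambda e^{-Y}$, where $Y=\langle\lambda'-\lambda,\varphi-\mathbb E_\lambda\varphi\rangle$. By (2) and $|e^{-Y}-1|\le|Y|e^{|Y|}$, this density is within $Cr$ of $1$ in $L^2(\pi_\lambda)$.

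Let $U=\langle u,\varphi-\mathbb E_\lambda\varphi\rangle$ with $\|u\|_\lambda=1$. Cauchy–Schwarz gives

$$|\mathbb E_{\lambda'}U|\le Cr,\qquad|\mathbb E_{\lambda'}U^2-1|\le Cr,\qquad\mathbb E_{\lambda'}e^{|U|/(2\kappa)}\le C.\tag{8}$$

Consider the Bregman divergence $D_\Psi(\lambda',\lambda)=\Psi(\lambda')-\Psi(\lambda)-\langle\nabla\Psi(\lambda),\lambda'-\lambda\rangle$. Since $\nabla^2\Psi=\Sigma$, it lies in $[r^2/4,r^2]$ for $r\le c$. Convexity along rays then gives, for every $r$,

$$D_\Psi(\lambda',\lambda)\ge c\min(r,r^2).\tag{9}$$

*Concentration.* Let $Z\in\mathbb R^m$ be light and $\eta\le1$. Then $M_\eta$ samples estimate its mean, second moment matrix and covariance to accuracy $\eta$ in norm, outside a negligible event.

Indeed, $\|Z\|\le KL\sqrt m$ except with probability $2me^{-L}$, and truncating at this level changes the moments negligibly. The truncated matrices $(1,Z)(1,Z)^\top$ have norm and variance at most $CmL^2$. The matrix Bernstein inequality [21] bounds the probability that their average deviates by $c\eta$ by $2(m+1)\exp(-cM_\eta\eta^2/(mL^2))$, which is negligible.

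### B. Proof to Lemma 3.1

Start at $\lambda=0$. At an iterate $\lambda\in\mathcal S$, use $M_\eta$ particles to estimate $\nabla\Psi(\lambda)=-\mathbb E_\lambda\varphi$ by $g$, and $\Sigma_\lambda$ by $H$. By concentration, we may assume that

$$|\langle g-\nabla\Psi(\lambda),p\rangle|\le\eta\|p\|_\lambda\ \text{ for all }p,\qquad\tfrac12\Sigma_\lambda\preceq H\preceq2\Sigma_\lambda.$$

Move to $\lambda+p$, where $p$ minimizes

$$\mathcal M(p)=\langle g,p\rangle+4p^\top Hp+h(\lambda+p)-h(\lambda)\quad\text{subject to }p^\top Hp\le c_1^2.$$

For small $c_1$, stability gives $D(\lambda+p)-D(\lambda)\le\mathcal M(p)+\eta^2$.

Let $G=D(\lambda)-D(\lambda^*)$, $r=\|\lambda^*-\lambda\|_\lambda$ and $t=c_2\min(1,1/r)$. For small $c_2$, the step $t(\lambda^*-\lambda)$ is admissible. Convexity of $h$ gives

$$\mathcal M(p)\le-t\big(G+D_\Psi(\lambda^*,\lambda)\big)+9t^2r^2+\eta^2.$$

By (9), $9t^2r^2\le\frac t2D_\Psi(\lambda^*,\lambda)$ for small $c_2$. If $r\le1$, then $tG=c_2G$. If $r>1$, then $tD_\Psi(\lambda^*,\lambda)\ge cc_2$. In both cases the next gap satisfies

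$$G^+\le G-c_3\min(G,1)+2\eta^2,\qquad c_3\in(0,1).$$

Take $\lceil2\Delta/c_3\rceil$ steps with $\eta^2=c_3/4$, which brings $G$ to at most $1$. Then take $\lceil L\rceil$ steps with $\eta=c\xi$. The gap never exceeds $\max(-D(\lambda^*),1)$, so the iterates stay in $\mathcal S$. At the last iterate $\bar\lambda$, the gap is at most a small constant times $\xi^2$.

Since $-\nabla\Psi(\lambda^*)\in\partial h(\lambda^*)$, we have $G\ge D_\Psi(\bar\lambda,\lambda^*)$. By (9), $\|\bar\lambda-\lambda^*\|_{\lambda^*}$ is at most a small constant times $\xi$. Finally, let $H$ be the empirical covariance of $M_{c\xi}$ particles at $\bar\lambda$. Concentration and (8) at $\lambda^*$ give all the claims. ∎

### C. Proof to Lemma 3.2

Draw $X\sim P$ and use the coin (4) with $b=1$, where $Y$ is $\langle\Theta,Z(X)\rangle$ clipped to $[-1,1]$. Repeat until acceptance. With $a(x)=\mathbb E[Y|X=x]$, the accepted law is proportional to $e^{-a}P$.

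The vectors $\Theta$ and $Z(X)$ are independent, so $\Pr(|\langle\Theta,Z\rangle|>y)\le2e^{-Ly}$ for large $C_0$. By Jensen's inequality, $a-\langle\theta,Z\rangle$ is negligible in $L^2(P)$. We also have $|e^{-a}-e^{-y}|\le|a-y|(e+e^{-y})$, and $e^{-\langle\theta,Z\rangle}$ is bounded in $L^2(P)$. Hence $e^{-a}-e^{-\langle\theta,Z\rangle}$ is negligible in $L^1(P)$. Since $\mathbb E_Pe^{-a}\ge e^{-1}$, the normalized laws are negligibly far apart.

Each trial succeeds with probability at least $e^{-2}$ and uses a Poisson(2) number of copies. This gives the expected cost. It also shows that stopping after $CL$ trials or copies has a negligible effect. ∎

### D. Proof to Lemma 3.4

*Cost.* The recursion is a branching process with $\mathbb EJ=4/9$ and $\mathbb E2^J=5/3$. Its expected size is $9/5$. If its size exceeds $q$, then the first $q$ offspring numbers sum to at least $q$, which has probability at most $(5/6)^q$. Thus $\Theta$ is well defined and the cost bounds hold.

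*The projection is almost never active.* By (3), $\|\mathbb E_{\bar\lambda}\varphi\|\le\delta/4$ and $\|\mathbb E_{\bar\lambda}\varphi\varphi^\top-I\|\le1/16$. The children $\Theta_i$ have norm at most $L^{-2}$ and are independent of the batch. Outside a negligible event, therefore,

$$\|\hat\varphi\|\le\frac\delta2,\qquad\|\hat Q-I\|\le\frac18,\qquad|\langle\Theta_i,\varphi^l\rangle|\le\frac1{32}\ \text{ for all }i,l.$$

On this event $4\|V_1\|\le\delta/2$. For $j\ge2$, write

$$V_j=\frac1{j!}\Big(\frac1M\sum_lb_l\,\varphi^l(\varphi^l)^\top\Big)\Theta_1,\qquad|b_l|\le32^{1-j}.$$

The matrix in parentheses lies between $\pm32^{1-j}\hat Q$. Hence $4^j\|V_j\|\le4\cdot8^{1-j}\cdot\frac98\,\delta/j!\le\delta/2$. So $\tilde\Theta=\hat\varphi+4^JV_J$ equals $\Theta$ outside a negligible event.

*The mean.* Lightness gives $\mathbb E_{\bar\lambda}|\langle u,\varphi\rangle|^q\le2K^qq!$ for unit $u$. Conditioning on the children and applying Hölder's inequality, for $j\ge2$,

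$$\mathbb E\|V_j\|^2\le2mK^{2j+2}\delta^{2j}\frac{(2j+2)!}{(j!)^2}\le Cm(j+1)^2(2K\delta)^{2j}.$$

Similarly, $\mathbb E\|V_1\|^2+\mathbb E\|\hat\varphi\|^2\le Cm$. Since $\mathbb E\|4^JV_J\|^2=\sum_j4^j\mathbb E\|V_j\|^2$, we get $\mathbb E\|\tilde\Theta\|^2\le Cm$. By Cauchy–Schwarz, $\mathbb E\tilde\Theta-\mathbb E\Theta$ is negligible.

Put $\bar\theta=\mathbb E\Theta$. The children are independent with mean $\bar\theta$, and $V_j$ is linear in each of them. Summing the absolutely convergent series gives

$$\mathbb E\tilde\Theta=\bar\theta+\sum_{j\ge0}\frac{(-1)^j}{j!}\mathbb E_{\bar\lambda}\big[\varphi\langle\bar\theta,\varphi\rangle^j\big]=\Gamma(\bar\theta).$$

On the ball of radius $\delta$, the Jacobian $I-\mathbb E_{\bar\lambda}[\varphi\varphi^\top e^{-\langle\theta,\varphi\rangle}]$ of $\Gamma$ has norm at most $1/16+C\delta\le1/2$. This ball contains $\bar\theta$ and the fixed point $\theta^*$. Hence $\|\bar\theta-\theta^*\|\le2\|\bar\theta-\Gamma(\bar\theta)\|$, which is negligible. ∎

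### E. Proof to Theorem 3.7

Set

$$s=\lceil m^3L^{24}\rceil,\quad r_t=L^3\sqrt{m/t},\quad\delta=\min\big(r_T,\ L^{-2}s^{-1/2}\big),\quad\zeta=\frac1{mL^9}.$$

Then $\delta\le r_t\le\zeta$ for $s\le t\le T$. Run Lemma 3.1 with $\xi=c\delta$. Lemma 3.4 applies both at radius $\delta$ and at radius $L^{-2}$. Call the corresponding copies of $\Theta$ *fine* and *coarse*. One trial has four steps.

*Step 1: initial multiplier.* Apply Lemma 3.2 to $P=\mathcal N(0,I)$, $Z(g)=-g$ and $\sqrt s\,\Theta$, with $\Theta$ fine. Up to negligible error, this gives $g\sim\mathcal N(\sqrt s\,\theta^*,I)$. Set $\lambda_s=\bar\lambda+g/\sqrt s$, which then has law $\mathcal N(\lambda^*,I/s)$.

*Step 2: recursion.* Run (6), and reject as soon as the observable event

$$\mathcal G=\big\{\|\lambda_t-\bar\lambda\|\le2r_t\text{ for }s\le t\le T,\quad|W_1|\le1/(2L)\big\}$$

is seen to fail.

We claim that $\mathbb Q(\mathcal G^c)$ is negligible. Under $\mathbb Q$, the vector $d_t=d_T-\sum_{j>t}\varphi(X_j)/j$ is a sum of independent centered terms, and $\sqrt t\,d_t$ is light. Outside a negligible event, $\|d_t\|\le CL\sqrt{m/t}\le r_t$ for all $t$. This gives the first condition in $\mathcal G$. For the second, write

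$$W_1=\sum_{t>s}\frac{\|\varphi(X_t)\|^2-\operatorname{tr}\Sigma_{\lambda^*}}{2t}+\frac{\operatorname{tr}\Sigma_{\lambda^*}-m}2\sum_{t>s}\frac1t+\frac m2\Big(\sum_{t>s}\frac1t-\log\frac Ts\Big),$$

with all sums ending at $T$. Truncate $\|\varphi(X_t)\|^2$ at $K^2mL^2$ and apply Hoeffding's inequality. Outside a negligible event, the first term is at most $CmL^{5/2}/\sqrt s$ in absolute value. The other two are at most $m\xi L$ and $m/s$. The total is below $1/(2L)$, which proves the claim.

*Step 3: an estimator of $W_2$.* Fix a trajectory in $\mathcal G$, so that $\|d_t\|\le3r_t$. Since $\nabla\Psi(\lambda^*)=0$, Taylor's formula gives

$$R(d_t)=\int_0^1(1-u)\,d_t^\top\big(\Sigma_{\lambda^*+ud_t}-I\big)d_t\,du.$$

Let $\ell=\sum_{t=s}^{T-1}1/t\le L$. Draw $t\in\{s,\dots,T-1\}$ with probability $1/(t\ell)$, and draw $u\in[0,1]$ with density $2(1-u)$.

Apply Lemma 3.2 to $P=\pi_{(1-u)\bar\lambda+u\lambda_t}$, $Z=\varphi$ and $(1-u)\Theta$, with $\Theta$ coarse. This samples $\pi_{\lambda^*+ud_t}$ at cost $\tilde{\mathcal O}(m)$. Let $\hat\Sigma$ be the unbiased empirical covariance of $M_\zeta=\tilde{\mathcal O}(m^3)$ such samples. With two independent fine copies $\Theta',\Theta''$, form

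$$Y=\frac{t\ell}2\,(\lambda_t-\bar\lambda-\Theta')^\top(\hat\Sigma-I)\,(\lambda_t-\bar\lambda-\Theta'').$$

Suppose first that the samples in $\hat\Sigma$ are exact. By independence and Lemma 3.4, $\mathbb EY-W_2$ is negligible. By (3) and concentration, $\|\hat\Sigma-I\|\le C\zeta$ outside a negligible event, and then

$$|Y|\le Ct\ell r_t^2\zeta\le C/L^2\le1/(2L).$$

The second moment of $Y$ is polynomially bounded, so clipping $Y$ at $\pm1/(2L)$ changes its mean negligibly. Once $Y$ is clipped, replacing exact samples by those of Lemma 3.2 also changes its mean negligibly.

*Step 4: correction.* Use the coin (4) with $b=1/L$ and the variable $W_1-Y$, with $Y$ clipped. By Lemma 3.6, the unnormalized law of an accepted trajectory is, up to negligible error,

$$\mathbf 1_{\mathcal G}\,e^{-1/L-W_1+W_2}\,\mathbb P=e^{-1/L}\,\mathbf 1_{\mathcal G}\,\mathbb Q.$$

A trial therefore succeeds with probability $1-\mathcal O(1/L)$, and the accepted particles are negligibly far from $(\rho^*)^{\otimes k}$. Repeat until acceptance.

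*Cost.* A trial makes at most $k$ calls in Step 2. In expectation it uses $\mathcal O(1)$ fine copies and $\mathcal O(1)$ covariance estimates, and each covariance estimate costs $\tilde{\mathcal O}(m^4)$. Apart from the term $mL^3\Delta$, the cost of Lemma 3.1 and the expected cost of a fine copy are at most

$$CmL^4/\delta^2\le C\big(T/L^2+msL^8\big)=\mathcal O(k/L^2)+\tilde{\mathcal O}(m^4).$$

This gives the expected cost. Outside a negligible event, every count exceeds its expected bound by at most a power of $L$. Stopping at that budget gives the bound on every run. It also makes the contribution of the failure of Lemma 3.1 to the expected cost negligible. ∎

### F. Proof to Theorem 3.8

Let $\mathcal X=\mathbb R^m\times[0,1]$ and $\varphi(x,y)=x$. Partition $\mathbb R^m$ into cubes of diameter at most one, and give each cube an independent uniform label in $[0,1]$. In our instances, $y$ is the label of the cube containing $x$. Almost surely over the labels, an algorithm can label an output correctly only if the oracle has returned a point in the same cube.

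*The bound in $k$.* Let $x\sim\mathcal N(0,I)$, so that $\rho^*=\pi$. As the cubes shrink, $k$ independent samples lie in distinct cubes with probability tending to one. A sampler must therefore make at least $k$ calls with probability at least $1-\varepsilon-o(1)$.

*The bound in $m$.* Draw $a\sim\mathcal N(0,I/m)$, and let $x$ have law $(1-\omega)\mathcal N(a,I)+\omega\nu$. Here $\nu$ is spherically symmetric, with radial density proportional to $e^{-10r}(1+r)^{-2}$. The Laplace transform of $\nu$ is bounded for $\|\lambda\|\le10$ and infinite elsewhere. Only calls with $\|\lambda\|\le10$ are therefore answered.

We have $\|a\|\le2$ with probability $1-o(1)$ as $m\to\infty$. In that case $\mathcal S\subseteq\{\|\lambda\|\le5\}$, and Assumption 2.2 holds with $\kappa=2$ and $\Delta=3$ for small $\omega$. As $\omega\to0$, the optimum converges in TV to the labelled $\mathcal N(0,I)$. The answers converge uniformly in TV to the labelled $\mathcal N(a-\lambda,I)$. We pass to this limit.

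Let $B=m/\log^2m$, and suppose that the expected cost is at most $B/10$ on every instance. Stopping the algorithm before it exceeds $B$ calls raises its error to at most $0.2$. Let $\mathcal E$ be the event that the first output is correctly labelled and satisfies $\langle a,x\rangle\le0$. This event has probability $1/2$ under the optimum, so the algorithm achieves it with probability at least $0.3-o(1)$.

The answers can be written as $Z_j-\lambda_j$, where $Z_1,\dots,Z_{\lfloor B\rfloor}$ are independent $\mathcal N(a,I)$ given $a$. A correctly labelled output has the form $x=Z_j+w$ with $\|w\|\le11$. Put $S=\sum_jZ_j$. Given the $Z_j$, the labels and the algorithm's randomness, $a$ is Gaussian with mean $S/(m+\lfloor B\rfloor)$ and covariance $I/(m+\lfloor B\rfloor)$.

The $m$ coordinates of the array $(Z_j)$ are independent. Bernstein's inequality and a union bound show that, with probability $1-o(1)$, for all $j$,

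$$\|Z_j\|^2=(1+o(1))m,\qquad|\langle S-Z_j,Z_j\rangle|\le B+C\sqrt{Bm\log m}=o(m),\qquad\|S\|=o(m).$$

For a correctly labelled output, the conditional law of $\langle a,x\rangle$ is then Gaussian with mean and variance $1+o(1)$. Hence $\Pr(\mathcal E)\le0.16+o(1)$, a contradiction. ∎

### G. Proof to Theorem 4.1

*(a)* Let $J=\lceil\log_2(1/\varepsilon)\rceil$ and $\xi_j=2^{-j}L^{-2}k^{-1/2}$ for $0\le j\le J$. Let $\lambda^{(j)}$ be the output of an independent run of Lemma 3.1 at accuracy $\xi_j$. Run $0$ is carried out at once and fixes the coordinates. Each other run is carried out only when its output is first needed. For the analysis, condition on all the runs. Outside a negligible event, $\|\lambda^{(j)}-\lambda^*\|\le C\xi_j$ for every $j$.

Let $\Theta=2^j(\lambda^{(j)}-\lambda^{(j-1)})$ with probability $2^{-j}$ for $1\le j\le J$, and let $\Theta=0$ otherwise. Then

$$\mathbb E\Theta=\lambda^{(J)}-\lambda^{(0)},\qquad\sqrt k\,\|\Theta\|\le CL^{-2}.$$

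At cost $\tilde{\mathcal O}(km)$, compute $\hat z$ within $k^{-1/2}$ of $\mathbb E_{\lambda^{(0)}}\varphi$. The vector $Z=k^{-1/2}\sum_{i\le k}(\varphi(x_i)-\hat z)$ is light under $P=\pi_{\lambda^{(0)}}^{\otimes k}$. Lemma 3.2, applied with $\sqrt k\,\Theta$, therefore samples $\pi_{\lambda^{(J)}}^{\otimes k}$.

We have $D_{KL}(\rho^*|\pi_{\lambda^{(J)}})=D_\Psi(\lambda^{(J)},\lambda^*)\le C\xi_J^2$. Pinsker's inequality bounds the remaining error by $C\sqrt k\,\xi_J\le\varepsilon/2$.

Run $j$ costs $\tilde{\mathcal O}(m\Delta+4^jkm)$ and is needed with probability at most $CL2^{-j}$. Summing over $j$, with and without these probabilities, gives the two cost bounds.

*(b)* Here $\pi_\lambda=\mathcal N(a-\lambda,I)$ and $\rho^*=\mathcal N(a_+,I)$, with the positive part taken coordinatewise. Condition (2) holds with $\kappa=2$.

We use the following consequence of [20, Lemma 1]; see also [19]. For each $q\ge1$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $q$, and for which

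$$\gamma:=\int t_+\,d\nu_1-\int t_+\,d\nu_0\ge c/q.$$

Take $q=\lceil2\log_2(2m/\varepsilon)\rceil$ and $\tau=15\varepsilon/(\gamma\sqrt{km})$. Under prior $j\in\{0,1\}$, let $a_i=\tau t_i$ with independent $t_i\sim\nu_j$. The optimal value is at most $m\tau^2/2\le C\log^2(2m)$.

*The targets differ.* Let $S$ be the sum of all $km$ output coordinates, divided by $\sqrt{km}$. Under $(\rho^*)^{\otimes k}$, we have $S\sim\mathcal N(b,1)$ with $b=\tau\sqrt{k/m}\sum_i(t_i)_+$. Let $b_j$ be the mean of $b$ under prior $j$, so that $b_1-b_0=15\varepsilon$.

By Hoeffding's inequality, $b-b_j$ is sub-Gaussian with parameter $\tau\sqrt k\le C\varepsilon\log(1/\varepsilon)$. The normal distribution function equals $\frac12+y/\sqrt{2\pi}+\mathcal O(|y|^3)$. The prior averages of $\Pr(S>b_0)$ therefore differ by at least

$$\frac{15\varepsilon}{\sqrt{2\pi}}-C\varepsilon^3\log^3(1/\varepsilon)>5\varepsilon.\tag{10}$$

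*The observations nearly agree.* An adaptive algorithm with $B\le\tau^{-2}$ calls can be simulated from $B$ independent samples of $\mathcal N(a,I)$. A sufficient statistic for these samples has law $\mathcal N(\sqrt B\,a,I)$.

In one coordinate, the density of $\mathcal N(y,1)$ relative to $\mathcal N(0,1)$ is $\sum_ly^lH_l/l!$, where the Hermite polynomials $H_l$ are orthogonal with squared norms $l!$. Because the moments match and $|y|\le1$, the two prior mixtures have squared $L^2$ distance at most $\sum_{l>q}4/l!\le8\cdot2^{-q}$. Their TV distance is thus at most $2^{1-q/2}$. Over all $m$ coordinates it is at most $\varepsilon$.

If such an algorithm had error at most $2\varepsilon$ on every instance, the two averages in (10) would differ by at most $2\varepsilon+\varepsilon+2\varepsilon$, a contradiction. So the budget must exceed $\tau^{-2}\ge ckm/(\varepsilon q)^2$.

Finally, suppose that a $(k,\varepsilon)$-sampler has expected cost at most $\varepsilon\tau^{-2}$ on every instance. By Markov's inequality, stopping it at budget $\tau^{-2}$ adds at most $\varepsilon$ to its error, which gives the same contradiction. ∎
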